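# A Short Proof That Relaxed Optimality Conditions Do Not Improve Shor's Bound for Box QP

Claude

*Autonomous unpublished manuscript*

## Abstract

Burer and Chen added linearized first- and second-order optimality conditions to Shor's bounded semidefinite relaxation of quadratic programming over the unit box, and proved that the optimal value does not change. We give a short, elementary proof of their theorem in its full form: every optimal solution of Shor's bounded relaxation extends to an optimal solution of each of their two relaxations. The proof views Shor's relaxation as the original problem with each interval replaced by a ball, and writes the extension as one explicit Gram matrix. It uses neither semidefinite duality nor Schur complements, and the extension preserves rank.

## 1 Introduction

This paper concerns three semidefinite programming (SDP) relaxations of the box-constrained quadratic program

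$$\min\left\{\tfrac12 x^TQx+c^Tx \ :\ 0\le x\le e\right\}, \tag{1}$$

where $Q\in\Re^{n\times n}$ is symmetric, $c\in\Re^n$, and $e$ is the vector of ones. Nothing else is assumed about the data.

The first relaxation, (SDP$_0$), is that of Shor (1987) with a bound on the diagonal of the matrix variable. Burer and Chen (2007) introduced the other two. Their (SDP$_2$) adds a linearization of the second-order necessary conditions of (1), and their (SDP$_{12}$) adds the first-order conditions as well. Their main theorem states that all three relaxations have the same optimal value, and indeed that every optimal solution of (SDP$_0$) extends to the other two. The theorem is about the full box; it does not cover the modified relaxations that they use on smaller boxes in branch-and-bound.

Their proof has four stages. Strong SDP duality handles the second-order constraint (Lemma 4.2 of their manuscript). An analysis of feasible paths gives two inequalities that hold at optimality (Proposition 6.1 through Theorem 6.5). A linear system for one block of the enlarged matrix is then shown to be solvable (Lemma 6.6 and Proposition 6.7). Lastly, a large multiple of the identity is added to another block, and semidefiniteness follows from a Schur complement and a comparison of null spaces (Lemma 6.8).

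The closest later work known to us is Yıldırım (2025). He shows, for general quadratic programs, that the first-order conditions improve neither the reformulation-linearization (RLT) bound, when it is finite, nor the SDP-RLT bound, when it is attained. These results do not contain the theorem above, since they start from different relaxations and omit the second-order conditions. His arguments rest on the primal-dual optimality conditions of the relaxations. In the RLT case, for example, he uses a dual solution to express the multipliers as affine functions of $x$ and then linearizes all products. Our multipliers have this affine form too, but their coefficients come from a formula in the primal solution. We therefore need no dual problem, Slater point, or duality theorem.

Our approach is to factor an optimal matrix of (SDP$_0$) into vectors, each of which is confined to a ball. At a minimizer over a ball, the gradient either vanishes or points from the boundary to the center. This gives one vector identity per index, and two inner products with it yield all the first-order constraints of (SDP$_{12}$). Moving the interior vectors yields the second-order constraint. Semidefiniteness holds by construction.

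The tools are familiar. Vector forms of SDP relaxations were used by Goemans and Williamson (1995), by Ye (1999) for box constraints, and by Burer and Monteiro (2003) for computation. Tang and Toh (2023) keep the first vector fixed, as we do, and observe that $\operatorname{diag}(X)=x$ places the other vectors on a sphere. For SDPs with unit diagonal, Wang et al. (2017) identify the multipliers with norms of gradients. Extending a solution by appending Gram vectors is also a known device; see, e.g., Cory-Wright and Pauphilet (2026). Our contribution is the particular extension (9) below, which replaces the four stages above with one lemma of elementary calculus.

Sections 2 and 3 recall the optimality conditions and define the relaxations. Section 4 contains the proof, which invokes none of the results just cited.

### 1.1 Notation and terminology

We write $\|\cdot\|$ for the Euclidean norm, $A\bullet B:=\operatorname{trace}(A^TB)$ for the matrix inner product, and $\circ$ for the entrywise product. The vector $\operatorname{diag}(A)$ is the diagonal of $A$, and $\operatorname{Diag}(v)$ is the diagonal matrix formed from $v$. The *Gram matrix* of a list of vectors is the matrix of their pairwise inner products. A symmetric matrix $A$ is positive semidefinite, written $A\succeq0$, exactly when it is a Gram matrix. Its rank is then the dimension of the span of the vectors.

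## 2 Optimality Conditions

This section only explains where the relaxations come from. If $x$ is a local minimizer of (1), then there is a multiplier $y$ for the constraint $x\le e$ such that

$$\begin{aligned}
Qx+c+y\ge0,&\qquad y\ge0, &&\text{(2a)}\\
x\circ(Qx+c+y)=0,&\qquad y\circ(e-x)=0. &&\text{(2b)}
\end{aligned}$$

In addition, the principal submatrix of $Q$ indexed by $\{i:0<x_i<1\}$ is positive semidefinite. This index set is the support of $w:=x\circ(e-x)$. Hence, as Burer and Chen observed, the last condition can be written

$$Q\circ ww^T=\operatorname{Diag}(w)\,Q\operatorname{Diag}(w)\succeq0. \tag{3}$$

## 3 Semidefinite Relaxations

We now state the three relaxations as Burer and Chen define them.

### 3.1 The relaxation (SDP$_0$)

Replacing $xx^T$ by a symmetric matrix $X$ and linearizing the valid inequality $x\circ x\le x$ gives

$$\min\left\{\tfrac12Q\bullet X+c^Tx\ :\ 0\le x\le e,\ \ \operatorname{diag}(X)\le x,\ \ Z:=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0\right\}. \tag{SDP$_0$}$$

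The feasible set is closed and contains $(0,0)$. It is bounded because $Z\succeq0$ has diagonal entries at most $1$. So an optimal solution exists.

### 3.2 The relaxations (SDP$_{12}$) and (SDP$_2$)

Products of the entries of $(1,x,y,w)$ are represented by the symmetric matrix

$$M=\begin{pmatrix}1&x^T&y^T&w^T\\ x&X&M_{xy}^T&M_{xw}^T\\ y&M_{xy}&Y&M_{yw}^T\\ w&M_{xw}&M_{yw}&W\end{pmatrix}.$$

Linearizing (2), (3), and the definition of $w$ leads to (SDP$_{12}$):

$$\begin{aligned}
\min\quad&\tfrac12Q\bullet X+c^Tx&&\text{(4a)}\\
\text{s.t.}\quad&0\le x\le e,\quad \operatorname{diag}(X)\le x&&\text{(4b)}\\
&Qx+c+y\ge0,\quad y\ge0&&\text{(4c)}\\
&\operatorname{diag}(QX)+c\circ x+\operatorname{diag}(M_{xy})=0,\quad y-\operatorname{diag}(M_{xy})=0&&\text{(4d)}\\
&w=x-\operatorname{diag}(X)&&\text{(4e)}\\
&Q\circ W\succeq0&&\text{(4f)}\\
&M\succeq0.&&\text{(4g)}
\end{aligned}$$

The intermediate relaxation keeps only the variables $(x,X,w,W)$:

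$$\min\left\{\tfrac12Q\bullet X+c^Tx\ :\ \text{(4b), (4e), (4f)},\ \ Z\succeq0,\ \ \begin{pmatrix}1&w^T\\w&W\end{pmatrix}\succeq0\right\}. \tag{SDP$_2$}$$

The last two matrices are principal submatrices of $M$, and (SDP$_2$) includes every constraint of (SDP$_0$). The optimal values of the three problems, indexed in the same way, therefore satisfy

$$\nu_0\le\nu_2\le\nu_{12}. \tag{5}$$

## 4 Equivalence of (SDP$_0$), (SDP$_2$), and (SDP$_{12}$)

In this section, we derive optimality conditions for the vector form of (SDP$_0$) and then use them to write down $M$.

### 4.1 A property of (SDP$_0$)

Let $(x,X)$ be any optimal solution of (SDP$_0$), and put $w:=x-\operatorname{diag}(X)$. Write $Z$ as the Gram matrix of vectors $u_0,u_1,\dots,u_n\in\Re^d$, so that

$$\|u_0\|=1,\qquad u_0^Tu_i=x_i,\qquad u_i^Tu_j=X_{ij}.$$

Here and below, $i$ and $j$ range over $1,\dots,n$. Define

$$g_i:=\sum_jQ_{ij}u_j+c_iu_0,\qquad \lambda_i:=\|g_i\|.$$

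**Lemma 4.1.** *For every $i$,*

$$g_i=\lambda_i(u_0-2u_i)\qquad\text{and}\qquad\lambda_iw_i=0. \tag{6}$$

*Moreover, $Q\circ ww^T\succeq0$.*

*Proof.* Let $B\subseteq\Re^d$ be the closed ball with center $\frac12u_0$ and radius $\frac12$. For every $p\in\Re^d$,

$$u_0^Tp-\|p\|^2=\tfrac14-\left\|p-\tfrac12u_0\right\|^2. \tag{7}$$

At $p=u_i$, the left side is $w_i\ge0$. So $u_i\in B$, and $u_i$ is on the boundary exactly when $w_i=0$.

Conversely, for any $p_1,\dots,p_n\in B$, the Gram matrix of $u_0,p_1,\dots,p_n$ is feasible for (SDP$_0$). Indeed, (7) gives $\|p_i\|^2\le u_0^Tp_i$, and the Cauchy–Schwarz inequality gives $|u_0^Tp_i-\frac12|\le\frac12$. Hence $u:=(u_1,\dots,u_n)$ minimizes the objective

$$F(p_1,\dots,p_n):=\tfrac12\sum_{i,j}Q_{ij}\,p_i^Tp_j+\sum_ic_i\,u_0^Tp_i \tag{8}$$

over $B^n$. The gradient of $F$ at $u$ is $(g_1,\dots,g_n)$.

If $g_i=0$, then (6) is trivial. Suppose $g_i\ne0$. Since $B$ is convex, minimality gives $g_i^T(p-u_i)\ge0$ for all $p\in B$. The only minimizer of $g_i^Tp$ over $B$ is the boundary point $\frac12(u_0-g_i/\lambda_i)$. So $u_i$ is this point, which proves both equations in (6).

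Now fix $h\in\Re^n$ and set $p_i:=u_i+t\,h_iw_iu_0$. Only interior points move, so every $p_i$ lies in $B$ for small $t>0$. By (6), $w_ig_i=0$, so the expansion of $F$ has no term linear in $t$:

$$0\le F(p_1,\dots,p_n)-F(u)=\tfrac12t^2\,h^T(Q\circ ww^T)h.$$

As $h$ was arbitrary, $Q\circ ww^T\succeq0$. □

### 4.2 Proof of equivalence

**Theorem 4.2** (Burer and Chen). *Let $Q$ be symmetric, let $(x,X)$ be any optimal solution of (SDP$_0$), and put $w:=x-\operatorname{diag}(X)$ and $W:=ww^T$. Then $(x,X,w,W)$ is optimal for (SDP$_2$) and extends to an optimal solution $M$ of (SDP$_{12}$). Moreover, $\nu_0=\nu_2=\nu_{12}$.*

*Proof.* Let $M$ be the Gram matrix of the $3n+1$ vectors

$$u_0;\qquad u_1,\dots,u_n;\qquad \lambda_1u_1,\dots,\lambda_nu_n;\qquad w_1u_0,\dots,w_nu_0. \tag{9}$$

Then $M\succeq0$, and its blocks $x,X,w,W$ are the prescribed ones. So (4b), (4e), and (4g) hold, and Lemma 4.1 gives (4f).

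By (9), $y_i=\lambda_ix_i\ge0$ and $[M_{xy}]_{ii}=\lambda_iX_{ii}$. The inner products of the first equation of (6) with $u_0$ and with $u_i$ are

$$[Qx+c]_i=\lambda_i(1-2x_i),\qquad [QX]_{ii}+c_ix_i=\lambda_i(x_i-2X_{ii}).$$

Consequently,

$$\begin{aligned}
[Qx+c+y]_i&=\lambda_i(1-x_i)\ge0,\\
[QX]_{ii}+c_ix_i+[M_{xy}]_{ii}&=\lambda_iw_i=0,\\
y_i-[M_{xy}]_{ii}&=\lambda_iw_i=0,
\end{aligned}$$

which establishes (4c) and (4d).

Thus $M$ is feasible for (SDP$_{12}$), and $(x,X,w,W)$ is feasible for (SDP$_2$), both with objective value $\nu_0$. By (5), both are optimal and the three values coincide. □

The construction has two immediate consequences. The first is Theorem 6.5 of Burer and Chen (2007), which they obtain from feasible paths as a step toward the equivalence.

**Corollary 4.3.** *Let $(x,X)$ be any optimal solution of (SDP$_0$). Then:*

*(i) $\operatorname{diag}(QX)+c\circ x\le0$ and $\operatorname{diag}(QX)+c\circ x\le Qx+c$;*

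*(ii) $(x,X)$ extends to an optimal solution $M$ of (SDP$_{12}$) with $\operatorname{rank}M=\operatorname{rank}Z$.*

*Proof.* Take $M$ from (9). By (4d), $\operatorname{diag}(QX)+c\circ x=-y$, so (i) is (4c). The vectors (9) have the same span as $u_0,\dots,u_n$, which gives (ii). □

By comparison, the original construction sets $Y=yy^T+\epsilon I$ with $\epsilon>0$, so its matrix always has rank at least $n+1$.

## 5 Conclusion

We have reproved the equivalence of (SDP$_0$), (SDP$_2$), and (SDP$_{12}$) on the full box, using only a Gram factorization and the first and second derivatives of the quadratic function (8). The argument also explains the equivalence. Shor's bounded relaxation is problem (1) with each interval $[0,1]$ replaced by a ball having that interval as a diameter. The added constraints all follow from the optimality conditions of this problem over balls, so they cannot exclude any of its minimizers.
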